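# A consistent predictor of ergodic time series with optimal distribution-free fluctuation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaillard and Baudin proved that a strategy with no regret against Lipschitz autoregressive predictors attains the optimal average loss on every bounded stationary ergodic process. No rate of convergence can be attached to this statement. We show that it nevertheless has a sharp quantitative form. Any such strategy can be transformed into a deterministic one that remains consistent, keeps the order of their regret bound, and whose average loss makes $k$ jumps of size $\varepsilon$ with probability at most $4e^{-k\varepsilon^2/200}$ on every stationary process. The order of this exponent is optimal. We also determine the exact minimax probability that the average loss of a consistent strategy rises $k$ times across a given interval.

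## 1 Introduction

A stationary ergodic process $(Y_t)_{t\in\mathbb Z}$ with values in $[0,1]$ is revealed from time $1$ on. Before seeing $Y_t$, a strategy outputs $\hat Y_t\in[0,1]$, a Borel function of $Y_1^{t-1}=(Y_1,\dots,Y_{t-1})$. The loss $\ell:[0,1]^2\to[0,1]$ is Borel, and it is convex and $M$-Lipschitz in its first argument, with $M\ge1$. Put
$$A_T=\frac1T\sum_{t=1}^T\ell(\hat Y_t,Y_t),\qquad L^\star=\inf_{f\text{ Borel}}\mathbb E\,\ell\big(f(Y_{-\infty}^{-1}),Y_0\big).$$
Algoet [Alg94] showed that $\liminf A_T\ge L^\star$ almost surely. A strategy is *consistent* if $A_T\to L^\star$ almost surely for every such process. The main theorem of Gaillard and Baudin [GB14, Theorem 3] derives consistency from vanishing average regret against the $L$-Lipschitz functions of the last $d$ observations, for all $d$ and $L$.

This conclusion is purely asymptotic, and no uniform rate exists (see Section 5). One can still quantify the convergence by counting oscillations. We use two counts.

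- The number of *$\varepsilon$-jumps*, $N_\varepsilon$, is the supremum of the $k$ for which there are times $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$ with $|A_{t_i}-A_{s_i}|\ge\varepsilon$ for all $i$.
- The number of *upcrossings*, $U_{a,b}$, is the supremum of the $k$ for which there are times $u_1<v_1<\dots<u_k<v_k$ with $A_{u_i}<a$ and $A_{v_i}>b$ for all $i$. It counts how often a good track record turns into a bad one.

Consistency makes these counts finite, but gives no bound on their laws that is uniform over processes.

**Literature review.** Consistent strategies are constructed in [Alg94, GL02, Nob03, GO07, BP11, MW11]. Work after [GB14] has weakened the assumptions on the data [BJ23] and improved the regret against Lipschitz functions [GG15, LGW25]. These results do not bound the oscillations of $A_T$.

For martingales and ergodic averages, distribution-free oscillation bounds are classical [Dub62, Bis66, Iva96, JKRW98, KW99]. Krawczak [Kra85] and Hochman [Hoc09] extended them to subadditive processes. The closest earlier result is Hochman's exponential upcrossing bound for the Kolmogorov complexity of a stationary sample. It concerns a quantity defined in hindsight, and its constants are not sharp. We know of no such bound for the loss of a consistent sequential predictor. For i.i.d. classification, Bousquet et al. [BDK+22] transform any learner into one whose *expected* risk is monotone. Our transformation has a similar purpose, but it acts along each trajectory of a dependent process.

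**Our approach.** Like [GB14], we separate a deterministic layer from a stochastic one. Sections 2 and 3 turn a given strategy into a chain of time-invariant rules. Each rule is close to its predecessor and does essentially as well on every time interval. The resulting cumulative loss has a monotone decomposition on every individual sequence (Theorem 2). Section 4 derives our main result, Theorem 3, from this decomposition. Section 5 proves the matching lower bounds.

**Contributions.** Let
$$H=\min_{p\in[0,1]}\ \sup_{y\in[0,1]}\ell(p,y),$$
and let $p_0$ attain the minimum. For the square loss, $H=1/4$. For each $\gamma\in(0,1)$ we build a consistent deterministic strategy such that, for every stationary process and all $\varepsilon>0$, $0\le a<b\le H$ and $k\ge1$,
$$\mathbb P(N_\varepsilon\ge k)\le4e^{-k\varepsilon^2/200},\qquad \mathbb P(U_{a,b}\ge k)\le\Big(\frac{H-b+\gamma}{H-a}\Big)^k .$$
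It retains the regret $O(T^{(d+1)/(d+2)})$ of [GB14]. When $\ell(y,y)=0$ for all $y$, the order $k\varepsilon^2$ is optimal, and for $0<a<b<H$,
$$\inf_{\text{consistent strategies}}\ \ \sup_{\text{ergodic processes}}\ \mathbb P(U_{a,b}\ge k)=\Big(\frac{H-b}{H-a}\Big)^k. \tag{1}$$
The hypothesis of [GB14, Theorem 3] alone allows this supremum to equal $1$ for every $k$ (Proposition 1).

## 2 Sliding rules

In Sections 2 and 3, $(y_t)_{t\in\mathbb Z}$ is an arbitrary sequence in $[0,1]$. A *rule of memory $r$* is a Borel map $g:[0,1]^r\to[0,1]$. We write $g(t)=g(y_{t-r}^{t-1})$ and $\ell_t(g)=\ell(g(t),y_t)$. A *sliding statistic* is a fixed real Borel function of $y_{t-r}^t$, for some $r$.

Let $\Lambda\ge0$ and $\theta\in[1/2,1]$. A strategy $\mathcal S$ is *$(\Lambda,\theta)$-competitive* with a rule $h$ if, for every sequence and every $n\ge1$,
$$\sum_{t=1}^n\Big(\ell\big(\mathcal S(y_1^{t-1}),y_t\big)-\ell_t(h)\Big)\le\Lambda n^\theta .$$
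By [GB14, Theorem 2], the strategy of that paper has this property for every $L$-Lipschitz rule of memory $d$, with $\theta=(d+1)/(d+2)$ and with one $\Lambda$ for each pair $(d,L)$.

We denote the average loss of $\mathcal S$ by $A^{\mathcal S}_T$. For integers $W\ge4$ we put $\rho(W)=4M\sqrt{(\ln W)/W}$, which decreases with $W$.

### 2.1 From a strategy to a rule

**Lemma 1.** *For every strategy $\mathcal S$ and every $W\ge4$ there is a rule $f$ of memory $W$ with the following properties.*

*(a) For every stationary process, $\mathbb E\,\ell_0(f)\le\mathbb E A^{\mathcal S}_W+\rho(W)$.*

*(b) If $\mathcal S$ is $(\Lambda,\theta)$-competitive with $h$, then on every interval $I$ of $n$ time steps,*
$$\sum_{t\in I}\big(\ell_t(f)-\ell_t(h)\big)\le(n+W)\big(\Lambda W^{\theta-1}+\rho(W)\big).$$

*Proof.* We first aggregate restarts of $\mathcal S$ by the sleeping-experts device [FSSW97, HS09]. Consider experts $x=0,\dots,W-1$. At time $t\le W$, each expert $x<t$ predicts $\mathcal S(y_{x+1}^{t-1})$. A strategy $\mathcal S'$ predicts the exponentially weighted average of these experts, and the other experts copy $\mathcal S'$. Thus $\mathcal S'$ is also the weighted average of all $W$ experts.

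With learning rate $\eta$, its regret after $u$ steps is at most $(\ln W)/\eta+u\eta/8$ [CBL06, Theorem 2.2]. For $\eta=\sqrt{8(\ln W)/W}$ and all $0\le x<u\le W$, this gives
$$\sum_{t=x+1}^u\ell\big(\mathcal S'(y_1^{t-1}),y_t\big)\le\sum_{t=x+1}^u\ell\big(\mathcal S(y_{x+1}^{t-1}),y_t\big)+W\rho(W). \tag{2}$$

Define $f(t)=\frac1W\sum_{x=t-W}^{t-1}\mathcal S'(y_{x+1}^{t-1})$. By convexity, $\ell_t(f)$ is at most the mean loss of these $W$ copies of $\mathcal S'$. Stationarity and (2) with $x=0$ and $u=W$ give (a).

For (b), fewer than $n+W$ copies run during $I$. By (2), each has regret at most $\Lambda W^\theta+W\rho(W)$ against $h$ on the part of $I$ where it runs. Summing and dividing by $W$ proves (b). ∎

### 2.2 Moving from one rule to another

We want to pass in small steps from a rule $g$ to a rule that performs as well as $f$, with no step increasing the loss noticeably. Algorithm 1 learns a mixing weight by an implicit gradient method and then caps this weight.

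> **Algorithm 1: the path from $g$ towards $f$.**
>
> *Input:* rules $g,f$ of memory $W\ge4$. Put $\kappa=(\ln W)/W$ and $\eta=\sqrt\kappa/M$.
>
> 1. For $w\in[0,1]$, let $\lambda_t(w)=\ell\big(g(t)+w(f(t)-g(t)),\,y_t\big)$ and
> $$\Gamma_t(w)=\arg\min_{z\in[0,1]}\Big\{\eta\lambda_t(z)+\tfrac12\big(z-(1-\kappa)w\big)^2\Big\}.$$
> 2. Let $w_t=\Gamma_{t-1}\circ\dots\circ\Gamma_{t-W}(0)$.
> 3. For $c\in[0,1]$, output $g^c(t)=g(t)+\min(w_t,c)\,\big(f(t)-g(t)\big)$.

The minimizer in step 1 is unique and depends measurably on the data. Hence each $g^c$ is a rule of memory $2W$, and $g^0=g$.

**Lemma 2.** *Write $\rho=\rho(W)$. For $0\le c\le c'\le1$ there is a sliding statistic $q$ with values in $[0,W\rho]$ such that, for all $t$,*
$$0\le\ell_t(g^c)-\ell_t(g^{c'})+q(t)-q(t+1)+\rho\le4M(c'-c)+\rho. \tag{3}$$
*Moreover, on every interval $I$ of $n$ time steps,*
$$\sum_{t\in I}\big(\ell_t(g^c)-\ell_t(g)\big)\le(n+W)\rho,\qquad\sum_{t\in I}\big(\ell_t(g^1)-\ell_t(f)\big)\le(n+W)\rho. \tag{4}$$

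The proof is in Appendix A. It uses the fact that gradient methods control deviations that derive from a potential, an idea developed in [CDL+25].

## 3 The gradual strategy

Fix $\gamma\in(0,1)$ and set $K=\lceil M(40/\gamma)^2\rceil$ and $\delta=M/K$, so that $\sqrt\delta\le\gamma/40$. For an integer $J\ge2$ and $m\ge0$, put
$$B_j=2^{J+j},\qquad W_m=B_{mK},\qquad\rho_j=\rho(W_m)\ \text{ for } mK<j\le(m+1)K .$$
We choose $J$ so large that
$$\sum_{j\ge1}\rho_jB_j^{1/4}\le\delta. \tag{5}$$
This is possible because the sum is at most $K2^{K/4}\sum_m\rho(W_m)W_m^{1/4}$, which tends to $0$ as $J\to\infty$.

> **Algorithm 2: the gradual version of a strategy $\mathcal S$.**
>
> 1. Let $g_0$ be the constant rule $p_0$.
> 2. For $m=0,1,\dots$, let $f_m$ be the rule of Lemma 1 with $W=W_m$. Apply Algorithm 1 to $g=g_{mK}$, $f=f_m$ and $W=W_m$, and set $g_{mK+i}=g^{i/K}$ for $1\le i\le K$.
> 3. At time $t\ge1$, predict $g_{j(t)}(t)$, where $j(t)=\max\big(\{0\}\cup\{j:B_j<t\}\big)$.

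By induction, $g_j$ has memory at most $B_j$, because $2W_m=B_{mK+1}$. The prediction at time $t$ therefore uses only $y_1^{t-1}$.

Algorithm 2 has two guarantees on individual sequences. The first says that it preserves regret bounds.

**Theorem 1.** *If $\mathcal S$ is $(\Lambda,\theta)$-competitive with a rule $h$, then the regret of Algorithm 2 against $h$ after $T$ steps is at most $C\big(\Lambda T^\theta+\sqrt{T\ln(2T)}\big)$, where $C$ depends only on $M$ and $\gamma$.*

The second expresses its gain over the level $H$ through nonnegative layers that are switched on one after another.

**Theorem 2.** *There are a constant $H^+\in[H,H+\delta]$ and sliding statistics $\Delta_0\in[0,1]$ and $\Delta_j\in[0,5\delta]$, $j\ge1$, with the following property. Put*
$$\psi_j=\Delta_0+\dots+\Delta_j,\qquad G_T=\sum_{t=1}^T\psi_{j(t)}(t).$$
*Then, for every sequence and every $T\ge1$, the average loss of Algorithm 2 satisfies*
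$$\big|A_T+G_T/T-H^+\big|\le2\delta\,T^{-1/4}. \tag{6}$$

*Proof (of Theorem 1).* The first $B_K$ steps cost at most $B_K$. Now let $j=(m+1)K+i$ with $m\ge0$ and $0\le i<K$. The times $t\le T$ with $j(t)=j$ form an interval of length at most $B_j$.

On this interval, compare $g_j$ with $g_{(m+1)K}$, and $g_{(m+1)K}$ with $f_m$, by (4). Then compare $f_m$ with $h$ by Lemma 1(b). Since $4^{-K}B_j\le W_m\le W_{m+1}\le B_j$, the regret on the interval is at most
$$2B_j\big(\Lambda W_m^{\theta-1}+3\rho(W_m)\big)\le2^{K+1}\Big(\Lambda B_j^\theta+12M\sqrt{B_j\ln B_j}\Big).$$
Summing over the $j$ with $B_j<T$ gives the result. ∎

*Proof (of Theorem 2).* Let $q_j$ be the statistic that Lemma 2 provides for the pair $(g_{j-1},g_j)$. Define $H^+=H+\sum_{j\ge1}\rho_j$ and
$$\Delta_0(t)=H-\ell_t(g_0),\qquad\Delta_j(t)=\ell_t(g_{j-1})-\ell_t(g_j)+q_j(t)-q_j(t+1)+\rho_j. \tag{7}$$
The stated ranges follow from (3) and (5). Layer $j\ge1$ enters $G_T$ at the times $B_j<t\le T$. Telescoping in $j$ and in $t$ gives
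$$G_T=TH-TA_T+\sum_{j\ge1:\,B_j<T}\Big(q_j(B_j+1)-q_j(T+1)+\rho_j(T-B_j)\Big).$$
As $0\le q_j\le B_j\rho_j$, the left side of (6) is at most
$$2\sum_{j\ge1}\rho_j\min(1,B_j/T)\le2T^{-1/4}\sum_{j\ge1}\rho_jB_j^{1/4},$$
and (5) concludes. ∎

## 4 Quantitative convergence to $L^\star$

We now run Algorithm 2 on a random sequence and state the main result.

**Theorem 3.** *Let $\mathcal S$ be any strategy and let $\gamma\in(0,1)$. Let $(Y_t)$ be a stationary process with values in $[0,1]$. The average loss of Algorithm 2 has the following properties.*

1. *If the process is ergodic and $\limsup_T\mathbb EA^{\mathcal S}_T\le L^\star$, then $A_T\to L^\star$ almost surely.*
2. *For all $\varepsilon>0$ and $k\ge1$,*
$$\mathbb P(N_\varepsilon\ge k)\le4e^{-k\varepsilon^2/200}.$$
3. *For all $0\le a<b\le H$ and $k\ge1$,*
$$\mathbb P(U_{a,b}\ge k)\le\Big(\frac{H-b+\gamma}{H-a}\Big)^k.$$

Part 1 asks only for convergence in mean. The hypothesis of [GB14, Theorem 3] implies this, by that theorem and Fatou's lemma. (The regularity condition imposed there holds for every Borel probability measure on $[0,1]^d$.) Taking for $\mathcal S$ the strategy of [GB14] therefore gives the consistent strategy announced in the introduction.

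The constants in part 2 do not depend on the process, the loss, $\mathcal S$ or $\gamma$. In particular, $\mathbb EN_\varepsilon\le800/\varepsilon^2$. So for any fixed times $n_0<\dots<n_k$, there is a window $[n_{i-1},n_i]$ on which $A_T$ varies by less than $\varepsilon$ with probability at least $1-800/(k\varepsilon^2)$. Part 2 also strengthens almost sure convergence to a variational bound: for $r>2$,
$$\mathbb E\sup_{t_1<t_2<\cdots}\ \sum_i|A_{t_{i+1}}-A_{t_i}|^r\le\sum_{n\ge1}2^{-(n-1)r}\,\mathbb EN_{2^{-n}}\le\frac{3200}{1-2^{2-r}} .$$

### From the decomposition to fluctuation bounds

Let $0<\alpha<\beta$. A sequence makes $k$ *downcrossings* of $(\alpha,\beta)$ if there are indices $u_1<v_1<\dots<u_k<v_k$ such that it exceeds $\beta$ at each $u_i$ and is below $\alpha$ at each $v_i$. We use one published inequality.

**Ivanov's inequality** ([Iva96]; see [CE97, Theorem 1.1]). *If $(\xi(t))$ is stationary and nonnegative, the averages $\frac1T\sum_{t=1}^T\xi(t)$ make $k$ downcrossings of $(\alpha,\beta)$ with probability at most $(\alpha/\beta)^k$.*

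It does not apply directly to $G_T/T$, whose summands are not stationary. For part 3 we will couple $G_T$ with a stationary sum. For part 2, where $\varepsilon$ may be much smaller than $\delta$, we use the following auxiliary estimate. Appendix B proves it by adapting Bishop's method [Bis66, Bis67]; see [She23] for an exposition of that method.

**Lemma 3.** *Let $0\le\psi_0(t)\le\psi_1(t)\le\cdots$ be real random variables, jointly stationary in $t$. Let $j(\cdot)$ be deterministic and nondecreasing, and put $G_T=\sum_{t=1}^T\psi_{j(t)}(t)$. Then $G_T/T$ makes $k$ downcrossings of $(\alpha,\beta)$ with probability at most $2\cdot2^{-k(\beta-\alpha)/(2\beta)}$.*

*Proof (of Theorem 3).* **Part 1.** By (7) and stationarity,
$$\mathbb E\psi_j(0)=H+\sum_{i=1}^j\rho_i-\mathbb E\,\ell_0(g_j)\le H^+ .$$
Hence the increasing limit $\psi_\infty=\lim_j\psi_j$ is integrable. For $t>B_j$ we have $\psi_j(t)\le\psi_{j(t)}(t)\le\psi_\infty(t)$. Birkhoff's theorem, followed by $j\to\infty$, gives $G_T/T\to\mathbb E\psi_\infty(0)$ almost surely. By (6),
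$$A_T\to\lim_j\mathbb E\,\ell_0(g_j)\quad\text{almost surely.}$$
This limit is at least $L^\star$, by the definition of $L^\star$. Conversely, take expectations in (4), divide by $n$, let $n\to\infty$, and use Lemma 1(a). We obtain
$$\mathbb E\,\ell_0(g_{(m+1)K})\le\mathbb EA^{\mathcal S}_{W_m}+2\rho(W_m).$$
So the limit is at most $L^\star$.

**Part 2.** We may assume $\varepsilon\le1$. For $s<t$ we have $|A_t-A_s|\le1-s/t\le\ln(t/s)$. In any family of successive $\varepsilon$-jumps, at most $4\ln(1/\varepsilon)/\varepsilon\le2\varepsilon^{-2}$ therefore end by time $\varepsilon^{-4}$. At most one jump straddles that time.

By (6), each later jump moves $G_T/T\in[0,4/3)$ by more than $2\varepsilon/3$. It thus strictly crosses one of the intervals $(i\varepsilon/3,(i+1)\varepsilon/3)$ with $2\le i+1<4/\varepsilon$. Let $D_i$ be the number of downcrossings of the $i$-th interval by $G_T/T$. At most $2D_i+1$ of the jumps cross this interval. There are at most $4/\varepsilon$ intervals, so, with $\bar D$ the arithmetic mean of the $D_i$,
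$$\varepsilon^2N_\varepsilon\le7+8\varepsilon\bar D .$$

Lemma 3 gives $\mathbb P(D_i\ge x)\le2\cdot2^{-\varepsilon x/8}$ for all $x>0$. Hence
$$\mathbb E\,2^{\varepsilon D_i/16}\le1+\int_1^\infty2x^{-2}\,dx=3 .$$
By convexity, the same bound holds with $\bar D$ in place of $D_i$. Thus $\mathbb E\,2^{\varepsilon^2N_\varepsilon/128}\le3\cdot2^{7/128}<4$. Markov's inequality concludes, since $(\ln2)/128>1/200$.

**Part 3.** Put $\sigma=\sqrt\delta$, so that $\delta\le\sigma\le\gamma/40$. We may assume $b-a>\gamma$, since otherwise the bound is at least $1$. The idea is to pay layer $j$ in lump sums, once every $B_j$ steps, with a random phase. The payments are stationary, yet none is likely to occur long before time $B_j$.

*Step 1: the coupling.* For $j\ge1$, let $R_j$ be uniform on $\{1,\dots,B_j\}$, with the $R_j$ independent of each other and of $Y$. Define
$$\xi_j(t)=\mathbf 1_{\{t\equiv R_j\bmod B_j\}}\sum_{s=t-B_j+1}^t\Delta_j(s),\qquad\xi=\Delta_0+\sum_{j\ge1}\xi_j,\qquad X_T=\sum_{t=1}^T\xi(t).$$
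The sequence $\xi$ is stationary and nonnegative, and $\mathbb E\xi(0)=\mathbb E\psi_\infty(0)\le H^+$. We have $X_T-G_T=\sum_{j\ge1}e_j$, where
$$e_j=\sum_{t=1}^T\xi_j(t)-\sum_{B_j<t\le T}\Delta_j(t).$$
If $R_j>T$, both sums vanish. Otherwise the first is the sum of $\Delta_j$ over $(R_j-B_j,t^*]$, for some $t^*\in(T-B_j,T]$. Since $0\le\Delta_j\le5\delta$,
$$-5\delta B_j\mathbf 1_{\{B_j<T\}}\le e_j\le10\delta B_j\mathbf 1_{\{R_j\le T\}} .$$
Summing these geometric series gives
$$X_T\ge G_T-10\delta T\qquad\text{always}, \tag{8}$$
$$X_T\le G_T+20\sigma T\qquad\text{if }R_j>T\text{ for every }j\text{ with }\sigma B_j>T. \tag{9}$$

*Step 2: the crossings survive.* Condition on a trajectory of $Y$ with $U_{a,b}\ge k$. Let $u_1<v_1<\dots<u_k<v_k$ be the successive first times that witness this. Let $r_j$ be the largest $v_i$ smaller than $\sigma B_j$, or $0$ if there is none. Then $r_j/B_j\le\sigma$ and
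$$\sum_j\frac{r_j}{B_j}\le\sum_{i=1}^k\ \sum_{j:\,\sigma B_j>v_i}\frac{v_i}{B_j}\le2k\sigma .$$
For $0\le x\le\sigma$ we have $1-x\ge(1-\sigma)^{x/\sigma}$. The event $\{R_j>r_j\text{ for all }j\}$ therefore has conditional probability
$$\prod_j(1-r_j/B_j)\ge(1-\sigma)^{2k}.$$
On this event, (9) applies at every $v_i$. Together with (6) and (8), it gives
$$X_{u_i}/u_i>\beta:=H-a-12\sigma,\qquad X_{v_i}/v_i<\alpha:=H-b+23\sigma .$$

*Step 3: conclusion.* We have $0<\alpha<\beta-2\sigma$ and $\beta\le1$. Ivanov's inequality yields $(1-\sigma)^{2k}\,\mathbb P(U_{a,b}\ge k)\le(\alpha/\beta)^k$. Finally,
$$\frac{\alpha}{(1-\sigma)^2\beta}\le\frac\alpha{\beta-2\sigma}\le\frac{\alpha+14\sigma}{\beta+12\sigma}=\frac{H-b+37\sigma}{H-a}\le\frac{H-b+\gamma}{H-a}.\qquad∎$$

**Computational efficiency.** If the values of the rules are stored, the first $T$ predictions require $O(T^2)$ evaluations of $\mathcal S$, $O(T^2)$ one-dimensional convex minimizations and $O(T^3)$ further operations. This is polynomial, but slower than the tree of [GB14]. Our constant $C$ in Theorem 1 is exponential in $M/\gamma^2$.

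## 5 Optimality

In this section we assume that $\ell(y,y)=0$ for all $y$, as for the square, absolute and pinball losses. Let $\mathcal M$ be the set of stationary Markov chains of finite order on finite subsets of $[0,1]$, with all transition probabilities positive. These chains are ergodic.

**Theorem 4.** *Consider any strategy for which $A_T\to L^\star$ in probability under each $P\in\mathcal M$. Then, for $0<a<b<H$, $0<\varepsilon<H/2$ and $k\ge1$,*
$$\sup_{P\in\mathcal M}P(U_{a,b}\ge k)\ge\Big(\frac{H-b}{H-a}\Big)^k,\qquad\sup_{P\in\mathcal M}P(N_\varepsilon\ge k)\ge e^{-\pi^2k\varepsilon^2/H^2}.$$

Theorem 4 and Theorem 3 with $\gamma\to0$ prove (1).

The value in (1) reflects the cost of learning. If a forecaster knows the law and applies the optimal rule to the infinite past, its average loss is an ergodic average. Since $k$ upcrossings contain $k-1$ downcrossings, Ivanov's inequality bounds its probability of $k$ upcrossings by $(a/b)^{k-1}$. This decays strictly faster than (1) whenever $a+b<H$.

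The next statement shows that no bound like those of Theorem 3 follows from vanishing regret alone.

**Proposition 1.** *There is a strategy with regret $o(T)$ against the $L$-Lipschitz rules of memory $d$, for all $d,L$ and uniformly over sequences, such that $\sup_{P\text{ ergodic}}P(U_{a,b}\ge k)=1$ for all $0<a<b<H$ and all $k\ge1$.*

Theorem 4 rests on two lemmas. The first makes a process more predictable without visibly changing its beginning. Such modifications underlie the negative results of [Bai76, Rya88, Shi93].

**Lemma 4.** *Let $Q$ be a stationary law on $F^{\mathbb Z}$, with $F\subset[0,1]$ finite. Let $0\le z\le L^\star(Q)$, $T\ge1$ and $\nu\in(0,1)$. There is a chain $P\in\mathcal M$ on $F$ such that $|L^\star(P)-z|\le\nu$ and the laws of $Y_1^T$ under $P$ and $Q$ are within $\nu$ in total variation.*

For every $h<H$, some i.i.d. law $Q$ on a finite set has $L^\star(Q)>h$. Indeed, the compact sets $\{p:\ell(p,y)\le h\}$ have empty intersection. Hence $\min_p\max_{y\in F}\ell(p,y)>h$ for some finite $F$, and the minimax theorem provides the marginal of $Q$.

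Lemma 4 applied to these laws with $z=0$ gives $\sup_{P\in\mathcal M}(\mathbb EA_T-L^\star)\ge H$ for every strategy and every $T$. This recovers the known absence of a uniform rate. Iterating the lemma forces the average loss to imitate any reversed submartingale.

**Lemma 5.** *Consider a strategy as in Theorem 4. Let $Z_1,\dots,Z_r$ take finitely many values in $[0,H)$, with $Z_r$ constant and $\mathbb E[Z_i\mid Z_{i+1},\dots,Z_r]\ge Z_{i+1}$ for $i<r$. Then the law of $(Z_1,\dots,Z_r)$ is a weak limit of laws of $(A_{T_1},\dots,A_{T_r})$, for suitable chains in $\mathcal M$ and times $T_1<\dots<T_r$.*

Lemmas 4 and 5 are proved in Appendix C, and Proposition 1 in Appendix D.

*Proof (of Theorem 4).* **Upcrossings.** Take $0<a'<a<b<b'<H'<H$ and put $p=(H'-b')/(H'-a')$. Let $Z_{2k},Z_{2k-1},\dots,Z_1$ be the Markov chain started at $b'$ with these transitions:

- from $b'$ it moves to $a'$ with probability $p$, and to $H'$ otherwise;
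- from $a'$ it moves to $b'$;
- at $H'$ it stays.

The first transition preserves the mean, so Lemma 5 applies. With probability $p^k$ we have $(Z_1,\dots,Z_{2k})=(a',b',\dots,a',b')$. Being alternately below $a$ and above $b$ is an open condition, so the supremum is at least $p^k$. Now let $(a',b',H')\to(a,b,H)$.

**Jumps.** Let $n=\lceil H/\varepsilon\rceil-1$, so that $n\ge2$ and $H/(2\varepsilon)\le n<H/\varepsilon$. Choose $\varepsilon<\varepsilon'<H/n$. Let $(V_i)$ be the simple random walk on $\{0,\dots,n\}$ with $V_0=0$, reflected at $0$ and absorbed at $n$. It is a submartingale, so Lemma 5 applies to $Z_{k+1-i}=\varepsilon'V_i$, $0\le i\le k$.

The function $\cos(\pi x/(2n))$ is an eigenfunction of the walk with eigenvalue $\cos(\pi/(2n))$. Using $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$, we get
$$\mathbb P(V_k<n)\ge\mathbb E\cos\frac{\pi V_k}{2n}=\cos^k\frac\pi{2n}\ge e^{-\pi^2k\varepsilon^2/H^2}.$$
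On $\{V_k<n\}$, all $k$ increments of $Z$ exceed $\varepsilon$ in absolute value. This is again an open condition. ∎

# Additional material

## A Proof of Lemma 2

Fix $t$ and write $\lambda=\lambda_t$, $w=w_t$, $z=\Gamma_t(w)$ and $s=((1-\kappa)w-z)/\eta$. The function $\lambda$ is convex and $M$-Lipschitz. Optimality of $z$ gives
$$\lambda(u)\ge\lambda(z)+s(u-z)\qquad\text{for all }u\in[0,1]. \tag{10}$$
Taking $u=(1-\kappa)w$ shows that $|s|\le M$.

Proximal maps are nonexpansive, so each $\Gamma_i$ is $(1-\kappa)$-Lipschitz. Both $z$ and $w_{t+1}$ are images of points of $[0,1]$ under $\Gamma_t\circ\dots\circ\Gamma_{t-W+1}$. Therefore
$$|w-z|\le\kappa+\eta M\le2\sqrt\kappa,\qquad|z-w_{t+1}|\le(1-\kappa)^W\le1/W\le\kappa. \tag{11}$$
We also have $\kappa/\eta=M\sqrt\kappa=\rho/4$ and $1/\eta\le W\rho$.

**Step 1: proof of (3).** Writing $\wedge$ for the minimum, define
$$\chi(u)=u\wedge c'-u\wedge c,\qquad\Psi(u)=\int_0^u\chi,\qquad\Phi(u)=\lambda(u\wedge c')-\lambda(u\wedge c).$$
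The function $\Psi$ is convex, nondecreasing and $(c'-c)$-Lipschitz, with values in $[0,1]$. The function $\Phi$ is $M$-Lipschitz, and $\Phi(w)=\ell_t(g^{c'})-\ell_t(g^c)$. Set $q(t)=\Psi(w_t)/\eta\in[0,W\rho]$.

We claim that $\Phi(z)\le s\chi(z)$. If $\chi(z)=0$, both sides vanish. Otherwise, by convexity, the chord of $\lambda$ over $[c,z\wedge c']$ has slope at most that of the chord over $[c,z]$. The latter slope is at most $s$ by (10), which proves the claim.

Monotonicity and convexity of $\Psi$ give
$$\Psi(w)\ge\Psi((1-\kappa)w)\ge\Psi(z)+\eta s\chi(z).$$
Combining these facts with (11),
$$\Phi(w)\le2M\sqrt\kappa+\frac{\Psi(w)-\Psi(z)}\eta\le q(t)-q(t+1)+3M\sqrt\kappa .$$
This proves the lower bound in (3). The upper bound follows from $|\Phi(w)|\le M(c'-c)$ and
$$|q(t)-q(t+1)|\le3\sqrt\kappa\,(c'-c)/\eta=3M(c'-c).$$

**Step 2: proof of (4).** Summing (3) for the pair $(0,c)$ gives the first inequality. For the second, let $\Psi_1(u)=(1-u)^2/2$. By (10) and the convexity of $\Psi_1$,
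$$\eta\big(\lambda(z)-\lambda(1)\big)\le\eta s(z-1)=(w-z)(z-1)+\kappa w(1-z)\le\Psi_1(w)-\Psi_1(z)+\kappa .$$
Since $\Psi_1$ is $1$-Lipschitz on $[0,1]$, (11) yields
$$\ell_t(g^1)-\ell_t(f)=\lambda(w)-\lambda(1)\le\frac{\Psi_1(w_t)-\Psi_1(w_{t+1})}\eta+\rho .$$
Summing over $I$ concludes. ∎

## B Proof of Lemma 3

For integers $x<u$, put $G(x,u)=\sum_{t=x+1}^u\psi_{j(t-x)}(t)$. We call $u\mapsto G(x,u)/(u-x)$ the *averages from $x$*. Steps 1 and 2 are deterministic. They use only that each summand is nonnegative and nonincreasing in $x$.

**Step 1: a weighted Bishop inequality.** Take integers $S\ge1$, $x_1<\dots<x_n$ and $N\ge x_1$, and integers $\tau_i$ with $\tau_i\ge x_i+S$ and $\tau_{i+1}\ge\tau_i+S$. Let $k_i$ be the number of downcrossings that the averages from $x_i$ make within $[\tau_i,N]$. We claim that
$$\sum_{i=1}^n(k_i-1)\le\frac{\alpha(N-x_1)}{(\beta-\alpha)S}. \tag{12}$$

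Indices with $\tau_i>N$ contribute negatively, so we may assume $\tau_n\le N$. Put $c=(\beta-\alpha)S$. For $u\ge\tau_i$, define
$$X_i(u)=\alpha(u-x_i)-G(x_i,u),\qquad\pi_i(u)=c\cdot\#\{l\ge i:\tau_l\le u\}.$$
The spacing conditions give $c\le\pi_i(u)\le(\beta-\alpha)(u-x_i)$. The increments of $X_i$ are at most $\alpha$. After time $\tau_{i+1}$ they are also at most those of $X_{i+1}$. Let
$$V_i=\max\ \sum_{l=1}^r\big(X_i(v_l)-X_i(u_l)-\pi_i(u_l)\big),$$
where the maximum is over $r\ge0$ and lists $\tau_i\le u_1\le v_1\le\dots\le u_r\le v_r\le N$. A list of $r$ pairs has value at most $\alpha(N-\tau_i)-cr$. So the maximum is attained, and $V_i\ge0$.

*A maximizing list has at least $k_i$ pairs.* Suppose that it has $r<k_i$ pairs. Let $z_1<\dots<z_{2k_i}$ witness the downcrossings. Then $-X_i(z_l)-\pi_i(z_l)>0$ for odd $l$, and $X_i(z_l)>0$ for even $l$.

Let $m(z)$ be the number of entries of the list that are at most $z$. Take the least $l\ge1$ with $m(z_{l+1})\le l-1$. It exists because $m(z_{2k_i})\le2k_i-2$. By minimality, $m(z_l)=m(z_{l+1})=l-1$. We can thus insert $z_l$ and $z_{l+1}$ at positions $l$ and $l+1$, and all other entries keep the parity of their positions. This strictly increases the value, a contradiction.

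*Passing from $i$ to $i+1$.* Start from a maximizing list for $i$. Delete the pairs with $v_l<\tau_{i+1}$. At most one pair has $u_l<\tau_{i+1}\le v_l$; in that pair, replace $u_l$ by $\tau_{i+1}$. The result is admissible for $i+1$.

The discarded increments total at most $\alpha(\tau_{i+1}-\tau_i)$, and the remaining increments do not decrease. The penalty of the modified pair stays equal to $c$. Every other pair, whether deleted or kept, saves exactly $c$. Hence
$$V_i\le V_{i+1}+\alpha(\tau_{i+1}-\tau_i)-c(k_i-1).$$
We also have $V_n\le\alpha(N-\tau_n)-ck_n$. Summing and using $V_1\ge0$ proves (12).

**Step 2: counting starting points.** Let $x_1<\dots<x_n$ be all the points of $[0,N)$ whose averages make $k$ downcrossings by time $N$, and suppose $n\ge1$. Define
$$\tau_1^S=x_1+S,\qquad\tau_i^S=\max(x_i,\tau_{i-1}^S)+S .$$
These are the departure times of a queue with arrival times $x_i$ and service time $S$. They satisfy the conditions of Step 1 and increase with $S$, and $\tau_i^1=x_i+1$.

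Let $k_i^S$ count the downcrossings of the averages from $x_i$ within $[\tau_i^S,\tau_i^{2S}]$. Split the indices into the busy periods of the queue with service time $2S$: a period starts at $i=1$ and whenever $x_i\ge\tau_{i-1}^{2S}$. If a period starts at $i_0$ and contains $p$ indices, its last departure is at $x_{i_0}+2Sp$. Apply (12) to each period, with this horizon and the times $\tau_i^S$. Adding the results gives
$$\sum_{i=1}^n(k_i^S+1)\le\frac{2\alpha n}{\beta-\alpha}+2n=\frac{2\beta n}{\beta-\alpha}. \tag{13}$$

Let $s=\lfloor\log_2(N/n)\rfloor$, so that $N<2^{s+1}n$. By (12) with $S=2^s$, the bound (13) also holds for the downcrossings within $[\tau_i^{2^s},N]$.

For each $i$, this last interval and the intervals $[\tau_i^S,\tau_i^{2S}]$ with $S=1,2,4,\dots,2^{s-1}$ cover $[x_i+1,N]$. Each cut point destroys at most one of the $k$ downcrossings. Therefore $kn\le(s+1)\,2\beta n/(\beta-\alpha)$, and
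$$n\le N2^{-s}\le2N\,2^{-k(\beta-\alpha)/(2\beta)}. \tag{14}$$

**Step 3: stationarity.** Let $p_T$ be the probability that $(G_t/t)_{t\le T}$ makes $k$ downcrossings. Each $x\in[0,N-T]$ is among the points of Step 2 with probability at least $p_T$. Hence $(N-T+1)p_T$ is at most the right side of (14). Divide by $N$, let $N\to\infty$, and then let $T\to\infty$. ∎

## C Proofs of Lemmas 4 and 5

*Proof (of Lemma 4).* Take an integer $n\ge2T/\nu$. Let $\Pi$ be the stationary law obtained by drawing $n$ consecutive symbols from $Q$, repeating them periodically, and applying a uniform random shift. Its marginal on $T$ consecutive times is within $T/n\le\nu/2$ of that of $Q$. Let $Q^{\mathrm u}$ be the i.i.d. uniform law on $F$. For $s\in[0,1]$, put
$$Q_s=(1-\nu/2)\big(sQ+(1-s)\Pi\big)+(\nu/2)\,Q^{\mathrm u}.$$
Let $P_s$ be the stationary Markov chain of order $n$ with the same $(n+1)$-dimensional marginals as $Q_s$. Then $P_s\in\mathcal M$, and it satisfies the total variation requirement. By the Markov property,
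$$L^\star(P_s)=\sum_{x\in F^n}\min_p\sum_{y\in F}Q_s\big(Y_{-n}^{-1}=x,\,Y_0=y\big)\,\ell(p,y).$$
This is continuous in $s$. At $s=0$ it is at most $\nu/2$, as one sees by predicting $Y_{-n}$. At $s=1$ it is at least $(1-\nu/2)L^\star(Q)$. So some $s$ gives a value within $\nu$ of $z$. ∎

*Proof (of Lemma 5).* Fix $\nu\in(0,1)$ and an i.i.d. law $Q^0$ on a finite set $F$ such that $L^\star(Q^0)$ exceeds all values of the $Z_i$. By induction on $i$ we construct times $T_1<\dots<T_i$ and, for each possible value $\zeta=(z_i,\dots,z_r)$ of $(Z_i,\dots,Z_r)$, a chain $P_\zeta\in\mathcal M$ on $F$ such that:

1. $|L^\star(P_\zeta)-z_i|\le i\nu$;
2. the law of $(A_{T_1},\dots,A_{T_i})$ under $P_\zeta$ can be coupled with the conditional law of $(Z_1,\dots,Z_i)$ given $\zeta$ so that, with probability at least $1-2i\nu$, all coordinates differ by at most $(i+1)\nu$.

For $i=1$, apply Lemma 4 to $Q^0$ with $z=z_1$. There are finitely many $\zeta$. We can therefore choose one $T_1$ such that $|A_{T_1}-L^\star(P_\zeta)|\le\nu$ with $P_\zeta$-probability at least $1-\nu$, for each $\zeta$.

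Now assume the construction is done for $i$, and let $\zeta=(z_{i+1},\dots,z_r)$. Consider the stationary mixture
$$Q=\sum_z\mathbb P(Z_i=z\mid\zeta)\,P_{(z,\zeta)} .$$
The map $L^\star$ is an infimum of linear functionals of the law, so it is concave. With the submartingale property, this gives $L^\star(Q)\ge z_{i+1}-i\nu$. Let $P_\zeta$ be the chain that Lemma 4 gives for $Q$, with $T=T_i$ and $z=\min\{z_{i+1},L^\star(Q)\}$. Property 1 then holds for $i+1$.

Choose one $T_{i+1}>T_i$ such that $|A_{T_{i+1}}-L^\star(P_\zeta)|\le\nu$ with $P_\zeta$-probability at least $1-\nu$, for each $\zeta$. Mixing the couplings of step $i$ gives a coupling under $Q$. Passing from $Q$ to $P_\zeta$ adds at most $\nu$ to its failure probability, and the new coordinate adds at most another $\nu$. This proves property 2 for $i+1$.

Taking $i=r$ and letting $\nu\to0$ proves the lemma. ∎

## D Proof of Proposition 1

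Let $\mathcal S$ be the strategy of [GB14]. Call $(i!,(i+1)!]$ the $i$-th epoch. During this epoch, let $\mathcal S_i$ restart $\mathcal S$ every $i$ steps.

Our strategy predicts $p_0$ at time $1$ and follows $\mathcal S_i$ in odd epochs. In even epochs it uses the exponentially weighted average of two experts, $\mathcal S_i$ and $y_{t-i!}$. With a decreasing learning rate, this average has regret $O(\sqrt n)$ after $n$ steps [CBL06, Theorem 2.3]. Against the $L$-Lipschitz rules of memory $d$, the first $n$ steps of epoch $i$ thus cost at most
$$\Lambda n\,i^{-1/(d+2)}+i+O(\sqrt n).$$
Summing over the epochs gives regret $o(T)$.

Fix $a$, $b$ and $k$. Choose a finitely supported law $\mu$ with $h:=\min_p\int\ell(p,y)\,d\mu(y)>b$. For a large integer $I$, draw $I!$ independent symbols from $\mu$ and repeat them periodically. This process is stationary. Consider the epochs $i\in[I,I+2k]$ as $I\to\infty$. Epoch $i$ makes up a fraction $i/(i+1)$ of the times up to $(i+1)!$.

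If $i$ is even, the second expert is exact because $I!$ divides $i!$. Hence $A_{(i+1)!}\to0$.

If $i$ is odd, each block of $i$ steps consists of i.i.d. symbols, since $i\le I!$ for large $I$. Each prediction in the block uses only the earlier symbols of that block, so its conditional expected loss given those symbols is at least $h$. By the orthogonality of martingale differences, the average loss $\bar\ell$ on the block satisfies $\mathbb E(h-\bar\ell)_+\le i^{-1/2}$. By convexity, the same holds for the average over the epoch. Hence $\mathbb P(A_{(i+1)!}>b)\to1$.

It follows that $\mathbb P(U_{a,b}\ge k)\to1$. The law of the process is a finite mixture of ergodic periodic laws, and one of them gives this event at least the same probability. ∎
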